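\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vth}{\vartheta}
\newcommand{\wt}{\widetilde}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1: }}
\newcommand{\halmos}{\hspace*{\fill}$\Box$\par\medskip}

\title{Polynomial trends in Ornstein-Uhlenbeck noise:\\
a short proof of LAN and efficiency,\\
with an application to Hodgkin-Huxley systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
H\"opfner proved local asymptotic normality (LAN) for a polynomial trend in Ornstein-Uhlenbeck noise with unknown mean reversion $\tau$, and showed that two explicit estimators are jointly efficient. We give a short proof of both results from two exact identities. The log-likelihood ratio is quadratic in a slightly shifted local parameter, and the rescaled error of the estimator of $\tau$ equals the last coordinate of the central sequence. The only long-time property of the noise which we use is that its second moments are bounded. In the application to stochastic Hodgkin-Huxley systems, we show that the efficiency of the estimator of $\tau$ depends on fitting an intercept, although the model has none.

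\medskip
\noindent{\bf Key words:} local asymptotic normality, Ornstein-Uhlenbeck process, polynomial regression, efficiency, Hodgkin-Huxley model. \quad {\bf MSC:} 62F12, 62M05, 60J60.

\section{Introduction}

Suppose that we observe, continuously on a long time interval $[0,n]$, the process
\begin{equation}\label{model}
Y_s=R_\vth(s)+X_s,\qquad R_\vth(s)=\sum_{j=0}^p\vth_j s^j,\qquad dX_s=-\tau X_s\,ds+\sqrt c\,dW_s .
\end{equation}
The constant $c>0$ is known. The trend coefficients $\vth=(\vth_0,\dots,\vth_p)$ and the rate $\tau>0$ are to be estimated.

Regression with correlated errors has a long history. That least squares loses nothing asymptotically against the best linear unbiased estimator of a polynomial trend goes back to Grenander \cite{Gr}; for regression in continuous time see Hannan \cite{Ha}. In discrete time, LAN for time series with a regression trend was obtained by Swensen \cite{Sw} and, under long memory, by Hallin, Taniguchi, Serroukh and Choy \cite{HTSC}. For diffusions with a periodic signal in the drift, Dehling, Franke and Kott \cite{DFK} study maximum likelihood, and H\"opfner and Kutoyants \cite{HK} prove LAN.

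The model \eqref{model} was treated by H\"opfner \cite{Ho}. His main result consists of theorems 1 and 2 of that paper. The first states LAN at every $\theta=(\vth,\tau)$, with local scale
\begin{equation}\label{scale}
\psi_n={\rm diag}\big(n^{-1/2},\,n^{-3/2},\,\dots,\,n^{-(2p+1)/2},\,n^{-1/2}\big)
\end{equation}
and with functional convergence of score and information. The second states that the least squares estimator of $\vth$, together with an explicit estimator $\wt\tau$ of $\tau$, attains the local asymptotic minimax bound. We prove both theorems for the same score, information and estimators. We do not need the assumption $\vth_p>0$ of \cite{Ho}, and our remainder terms are of stochastic order $n^{-1/2}$.

The proof in \cite{Ho} starts from an ergodic theorem with polynomial weights. It identifies the limit score by martingale representation and bounds three remainder integrals in the likelihood. It then expands the numerator and the denominator of $\wt\tau$ separately, using the limit law of the trend estimator. We need none of these steps, for the following reasons.

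$i)$ The polynomials of degree at most $p$ are closed under differentiation. Hence every change of drift within the model is a linear combination of the $p+2$ integrands of the score, and the log-likelihood ratio is exactly quadratic in the coefficients of this combination (proposition 1).

$ii)$ For the same reason, the least squares residual is orthogonal to the derivative of the trend. Testing the model equation and the normal equations against this residual gives the same ratio. So the rescaled error of $\wt\tau$ is equal to the last coordinate of the central sequence for every $n$, and there is nothing to estimate (proposition 3).

$iii)$ The only approximations which remain come from one application of integration by parts and a bound on $E X_s^2$ (lemma 1).

The ideas behind $i)$ and $ii)$ are classical in discrete time. Durbin \cite{Du} rewrites a regression with autoregressive errors as a linear regression which includes the lagged observation. Frisch and Waugh \cite{FW} show that detrending the data has the same effect as including the trend among the regressors. The quadratic likelihood of a linearly parametrized drift is also the basis of \cite{DFK}, and the calculation behind our lemma 1\,a) appears in \cite[lemmas 2--4]{Ho}. Our contribution is to use these ideas to replace the asymptotic expansions of \cite{Ho} by identities. We quote three general results, all of which \cite{Ho} also uses: Girsanov's formula, the martingale central limit theorem and the local asymptotic minimax theorem.

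The motivation in \cite{Ho} is a Hodgkin-Huxley neuron driven by $Y_s=\vth s+X_s$, of which only the membrane potential is observed. We recover LAN and the attainability of the minimax bound in this model. Here $ii)$ calls for care, since the multiples of $s$ are not closed under differentiation. The estimator of $\tau$ without intercept, proposed in section 4 of the arXiv version of \cite{Ho}, has limit variance $2\tau+\vth^2/c$. With an intercept one obtains the optimal value $2\tau$.

Section \ref{secOU} contains the lemma on the noise. Section \ref{secmodel} proves LAN (theorem 1) and efficiency (theorem 2). Section \ref{secHH} treats the Hodgkin-Huxley model (theorem 3). All references to statements and formulas of \cite{Ho} are to the arXiv version of March 2020.

\section{Two functionals of the Ornstein-Uhlenbeck process}\label{secOU}

Let $X$ be as in \eqref{model}, with a deterministic starting point $x_0$. Since $X_s$ has mean $x_0e^{-\tau s}$ and variance at most $c/(2\tau)$, we have
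\begin{equation}\label{moment}
\sup_{s\ge0}E X_s^2<\infty .
\end{equation}
We rescale time and put $\xi_u:=X_{nu}$ and $B_u:=n^{-1/2}W_{nu}$, suppressing the dependence on $n$. Then $B$ is a standard Brownian motion, and
\begin{equation}\label{xi}
d\xi_u=-n\tau\,\xi_u\,du+\sqrt{cn}\;dB_u .
\end{equation}
As usual, $Z_n=O_P(\varepsilon_n)$ means that $Z_n/\varepsilon_n$ is tight as $n\to\infty$.

\head{Lemma 1} For every fixed $t>0$ and every fixed polynomial $f$,
\begin{align*}
{\rm a)}&\qquad \sqrt n\int_0^t f\,\xi\,du=\frac{\sqrt c}{\tau}\int_0^t f\,dB+O_P(n^{-1/2})=O_P(1),\\
{\rm b)}&\qquad \int_0^t \xi^2\,du=\frac{ct}{2\tau}+O_P(n^{-1/2}).
\end{align*}

\head{Proof} For $g=f$ and for $g=\xi$, equation \eqref{xi} gives
$$
\int_0^t g\,\xi\,du=\frac{\sqrt c}{\tau\sqrt n}\int_0^t g\,dB-\frac1{n\tau}\int_0^t g\,d\xi .
$$
In both cases $\int_0^t g\,dB$ is bounded in $L^2$ uniformly in $n$, by It\^o's isometry and \eqref{moment}. Integration by parts gives
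$$
\int_0^t f\,d\xi=f(t)\xi_t-f(0)\xi_0-\int_0^t f'\xi\,du,\qquad
\int_0^t \xi\,d\xi+\frac{cnt}2=\frac{\xi_t^2-\xi_0^2}2 .
$$
By \eqref{moment}, both right hand sides are bounded in $L^1$ uniformly in $n$. Insert them in the first display. \halmos

\section{The polynomial trend model}\label{secmodel}

Let $\Theta:=\R^{p+1}\times(0,\infty)$ and fix $y_0\in\R$. Let $Y$ be the canonical process on $C([0,\infty),\R)$ and $(\cG_s)_{s\ge0}$ its right-continuous filtration. For $\theta=(\vth,\tau)\in\Theta$, let $Q_\theta$ be the law of the solution of
\begin{equation}\label{sde}
dY_s=\mu_\theta(s,Y_s)\,ds+\sqrt c\,dW_s,\quad Y_0=y_0,\qquad
\mu_\theta(s,y):=R_\vth'(s)-\tau\,(y-R_\vth(s)).
\end{equation}
Under $Q_\theta$, the process $X:=Y-R_\vth$ is as in section \ref{secOU}, with $x_0=y_0-\vth_0$. A starting point $Y_0$ common to all $\theta$ is the convention under which the likelihood ratios of \cite{Ho} hold. If $X_0$ were common to all $\theta$ instead, $Y_0$ would reveal $\vth_0$.

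From now on $\theta$ is fixed, and $X$, $W$, $\xi$, $B$ and $O_P$ refer to $Q_\theta$. Write $\cP$ for the space of polynomials of degree at most $p$, and put
$$
v(u):=(1,u,\dots,u^p)^\top,\qquad
H(t):=\int_0^t vv^\top du=\Big(\frac{t^{i+j+1}}{i+j+1}\Big)_{0\le i,j\le p}.
$$
We have $v'=Nv$ for a strictly lower triangular matrix $N$. Thus
\begin{equation}\label{An}
\tau v+\tfrac1n v'=A_nv,\qquad A_n:=\tau I+\tfrac1n N .
\end{equation}
The matrices $A_n$ are invertible, and $A_n^{-1}\to\tau^{-1}I$.

\subsection{Local asymptotic normality for the model \eqref{sde}}

Define score and information by
\begin{equation}\label{score}
\varphi_n(u):=\frac1{\sqrt c}\begin{pmatrix}A_nv(u)\\-\xi_u\end{pmatrix},\qquad
S_n(t):=\int_0^t\varphi_n\,dB,\qquad
J_n(t):=\int_0^t\varphi_n\varphi_n^\top du=\langle S_n\rangle_t .
\end{equation}
In the original time scale, the components of $S_n(t)$ are
$$
\frac1{\sqrt{c\,n^{2j+1}}}\int_0^{tn}(\tau s^j+js^{j-1})\,dW_s\quad(0\le j\le p)
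\qquad\mbox{and}\qquad -\frac1{\sqrt{cn}}\int_0^{tn}X_s\,dW_s ,
$$
so $S_n$ and $J_n$ are the processes $S_{n,\theta}$ and $J_{n,\theta}$ of \cite{Ho}. With independent standard Brownian motions $\wt W^{(1)}$ and $\wt W^{(2)}$, put
\begin{equation}\label{limit}
S(t):=\begin{pmatrix}\frac\tau{\sqrt c}\int_0^t v\,d\wt W^{(1)}\\[1mm] \frac1{\sqrt{2\tau}}\,\wt W^{(2)}_t\end{pmatrix},\qquad
J(t):=\begin{pmatrix}\frac{\tau^2}cH(t)&0\\[1mm]0&\frac t{2\tau}\end{pmatrix}.
\end{equation}
Then $S$ is a continuous centred Gaussian process with independent increments, and $S(t)$ has covariance matrix $J(t)$. Finally, let $L_s^{\theta'/\theta}$ denote the density of $Q_{\theta'}$ with respect to $Q_\theta$ on $\cG_s$.

\head{Proposition 1} a) Fix $t>0$. The matrix $J(t)$ is invertible, $J_n(t)$ is almost surely invertible for every $n$, and $J_n(t)=J(t)+O_P(n^{-1/2})$.

\noindent b) Let $h=(a,b)\in\R^{p+1}\times\R$ satisfy $\theta+\psi_nh\in\Theta$. Then for all $t\ge0$
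\begin{equation}\label{exact}
\log L_{tn}^{(\theta+\psi_nh)/\theta}=k^\top S_n(t)-\tfrac12\,k^\top J_n(t)\,k,\qquad
k:=\Big(a+\frac b{\sqrt n}\,(A_n^{-1})^{\top}a\,,\;b\Big).
\end{equation}

\head{Proof} a) The matrices $H(t)$ and $J_n(t)$ are Gram matrices in $L^2[0,t]$ of linearly independent functions. Indeed, the components of $v$, and those of $A_nv$, are bases of $\cP$, and $\xi$ is not a polynomial on $[0,t]$ because its quadratic variation is $cnt>0$. The blocks of $cJ_n(t)$ are
$$
A_nH(t)A_n^\top,\qquad -A_n\int_0^t v\,\xi\,du,\qquad \int_0^t\xi^2\,du ,
$$
so the approximation follows from \eqref{An} and lemma 1.

b) We use Girsanov's formula in the following form \cite[ch.~7]{LS}. Consider two equations $dY=\mu(s,Y)\,ds+\sqrt c\,dW$ with the same starting point, whose drifts $\mu_0,\mu_1$ are affine in $y$ with coefficients continuous in $s$. Their laws are equivalent on every $\cG_T$. Under the first, the log-density of the second is $\int_0^T\delta\,dW-\frac12\int_0^T\delta^2ds$, where $\delta_s=c^{-1/2}(\mu_1-\mu_0)(s,Y_s)$.

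Passing from $\theta$ to $\theta+\psi_nh$ adds $n^{-1/2}a^\top v(s/n)$ to the trend and $n^{-1/2}b$ to $\tau$. By \eqref{sde} and \eqref{An},
$$
\sqrt{cn}\;\delta_{nu}=a^\top\Big(\frac1n v'(u)+\Big(\tau+\frac b{\sqrt n}\Big)v(u)\Big)-b\,\xi_u=\sqrt c\;k^\top\varphi_n(u).
$$
The substitution $s=nu$ now gives \eqref{exact}. \halmos

\head{Theorem 1} The following holds at every $\theta\in\Theta$.

\noindent a) For all finite $C$ and $T$,
$$
\sup_{|h|\le C}\;\sup_{t\le T}\;\Big|\log L_{tn}^{(\theta+\psi_nh)/\theta}-h^\top S_n(t)+\tfrac12h^\top J_n(t)\,h\Big|=O_P(n^{-1/2}).
$$
In particular, the quadratic expansion holds along every bounded sequence $(h_n)$. Almost surely, all the matrices $J_n(1)$ are invertible.

\noindent b) Under $Q_\theta$, the pair $(S_n,J_n)$ converges in law to $(S,J)$ for the topology of locally uniform convergence on $[0,\infty)$, and hence in the Skorohod space.

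\noindent c) The local experiments at $\theta$ converge to the Gaussian shift with likelihood ratios
$$
\exp\big(h^\top S(1)-\tfrac12h^\top J(1)\,h\big),\qquad h\in\R^{p+2}.
$$

\head{Proof} We start with b). The martingale central limit theorem \cite[ch.~7, thm.~1.4]{EK} says the following. If continuous local martingales start at $0$, and their angle brackets converge in probability at every $t$ to a continuous deterministic matrix function, then they converge in law to the continuous centred Gaussian process with independent increments and these covariance matrices. By proposition 1\,a) this gives $S_n\to S$ in law. For each vector $x$, the functions $t\mapsto x^\top J_n(t)x$ are nondecreasing and their limit is continuous, so they converge locally uniformly in probability. By polarization, so does $J_n$. Since $J$ is deterministic, the convergence is joint.

For a), formula \eqref{exact} shows that the remainder equals
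$$
(k-h)^\top\big(S_n(t)-\tfrac12J_n(t)(k+h)\big).
$$
The first factor is $O(n^{-1/2})$ uniformly in $|h|\le C$. By b), the second is $O_P(1)$ uniformly in $|h|\le C$ and $t\le T$. Invertibility is part of proposition 1.

By a) and b), the likelihood ratios at $t=1$ converge to those in c), jointly for any finite set of values of $h$. They are the likelihood ratios of $\{\cN(J(1)h,J(1)):h\in\R^{p+2}\}$. \halmos

Call $\ell:\R^d\to[0,\infty)$ a loss function if it is bounded and continuous and its sublevel sets are convex and symmetric about $0$. The local asymptotic minimax theorem of H\'ajek and Le Cam (\cite{LY}, \cite[section 7.1, thm.~7.12]{Hobook}) applies to any sequence of experiments which admits the quadratic expansion at $t=1$ along bounded sequences $(h_n)$, with $J_n(1)$ tending in probability to an invertible deterministic matrix $J(1)$ and $S_n(1)$ tending in law to $\cN(0,J(1))$. Its conclusion reads as follows.

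\head{Corollary 1} For a loss function $\ell$ and $\cG_n$-measurable estimators $T_n$, put
$$
\mathcal R_n(C):=\sup_{|h|\le C}E_{\theta+\psi_nh}\,\ell\big(\psi_n^{-1}(T_n-\theta)-h\big),\qquad
\mathcal R^*:=E\,\ell\big(J(1)^{-1}S(1)\big).
$$
If $\psi_n^{-1}(T_n-\theta)$ is tight under $Q_\theta$, then $\sup_C\liminf_n\mathcal R_n(C)\ge\mathcal R^*$. If
\begin{equation}\label{eff}
\psi_n^{-1}(T_n-\theta)=J_n(1)^{-1}S_n(1)+o_P(1),
\end{equation}
then $\mathcal R_n(C)\to\mathcal R^*$ for every finite $C$.

\medskip
We call $J_n(1)^{-1}S_n(1)$ the central sequence, and estimators which satisfy \eqref{eff} efficient at $\theta$.

\head{Remark 1} Proposition 1 of \cite{Ho} also gives $J_n(t)\to J(t)$ almost surely. We do not need this, but it follows from the same calculation. All moments of $X_s$ are bounded in $s$. With the Burkholder-Davis-Gundy inequality in place of It\^o's isometry, the proof of lemma 1 gives $E|J_n(t)-J(t)|^4=O(n^{-2})$, which is summable in $n$.

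\subsection{Estimating the trend in the model \eqref{sde}}

Let $\wt\vth(n)$ minimize $\int_0^n(Y_s-R_{\vth'}(s))^2ds$ over $\vth'\in\R^{p+1}$, that is,
\begin{equation}\label{lse}
\wt\vth(n):=H(n)^{-1}\int_0^n v(s)\,Y_s\,ds .
\end{equation}
In rescaled time the observation is $\eta_u:=Y_{nu}=r(u)+\xi_u$, where $r(u):=R_\vth(nu)$ belongs to $\cP$. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto $\cP$. The fitted trend $u\mapsto R_{\wt\vth(n)}(nu)$ is then $\Pi\eta=r+\Pi\xi$.

\head{Proposition 2} The vector $\big(n^{j+1/2}(\wt\vth_j(n)-\vth_j)\big)_{0\le j\le p}$ differs by $O_P(n^{-1/2})$ from the first $p+1$ coordinates of $J(1)^{-1}S_n(1)$.

\head{Proof} The numbers $n^j(\wt\vth_j(n)-\vth_j)$ are the coefficients of the polynomial $\Pi\xi$. So the vector in question is
$$
H(1)^{-1}\sqrt n\int_0^1v\,\xi\,du=\frac{\sqrt c}\tau\,H(1)^{-1}\int_0^1v\,dB+O_P(n^{-1/2}),
$$
by lemma 1\,a). The first $p+1$ coordinates of $J(1)^{-1}S_n(1)$ are $\sqrt c\,\tau^{-2}H(1)^{-1}A_n\int_0^1v\,dB$, and $A_n=\tau I+O(1/n)$. \halmos

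\subsection{Estimating the mean reversion in the model \eqref{sde}}

The estimator of $\tau$ in \cite{Ho} is
\begin{equation}\label{tau}
\wt\tau(n):=\frac{\wt\vth(n)^\top\int_0^n v(s)\,dY_s-\int_0^nY_s\,dY_s}{\int_0^nY_s^2\,ds-\wt\vth(n)^\top H(n)\,\wt\vth(n)} .
\end{equation}
We shall integrate linear combinations of $1,u,\dots,u^p,\xi$ whose coefficients depend on the whole path. As in \eqref{tau}, such integrals are taken term by term, with the coefficients outside the It\^o integrals. This is unambiguous, since these $p+2$ functions are almost surely linearly independent. An identity which is linear in the integrand and holds for each of the $p+2$ functions then holds for all such combinations.

\head{Proposition 3} For every $n$, almost surely, $\sqrt n\,(\wt\tau(n)-\tau)$ is the last coordinate of $J_n(1)^{-1}S_n(1)$.

\head{Proof} All integrals are over $[0,1]$. The residual $z:=\eta-\Pi\eta=\xi-\Pi\xi$ is orthogonal to $\cP$, and $\int z\,\xi\,du=\|z\|^2>0$. The numerator of \eqref{tau} is $-\int z\,d\eta$, and by Pythagoras the denominator is $n\|z\|^2$. By \eqref{xi},
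\begin{equation}\label{numerator}
-\int z\,d\eta=-\int z\,r'\,du+n\tau\|z\|^2-\sqrt{cn}\int z\,dB .
\end{equation}
The first term on the right vanishes because $r'\in\cP$. Hence
\begin{equation}\label{ratio}
\sqrt n\,(\wt\tau(n)-\tau)=-\frac{\sqrt c}{\|z\|^2}\int z\,dB .
\end{equation}
Now let $\kappa:=J_n(1)^{-1}S_n(1)$, with last coordinate $\kappa_{p+1}$. The equation $J_n(1)\kappa=S_n(1)$ says that
$$
\int g\;\kappa^\top\varphi_n\,du=\int g\,dB
$$
for every component $g$ of $\varphi_n$. These components span $\cP+\R\xi$, so we may take $g=z$. Since $\kappa^\top\varphi_n$ differs from $-\kappa_{p+1}\,\xi/\sqrt c$ by an element of $\cP$, we get $-\kappa_{p+1}\|z\|^2/\sqrt c=\int z\,dB$. Thus $\kappa_{p+1}$ is the right hand side of \eqref{ratio}. \halmos

\subsection{Joint efficiency in the model \eqref{sde}}

\head{Theorem 2} Let $\wt\theta(n):=(\wt\vth(n),\wt\tau(n))$ be given by \eqref{lse} and \eqref{tau}. At every $\theta\in\Theta$,
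$$
\psi_n^{-1}(\wt\theta(n)-\theta)=J_n(1)^{-1}S_n(1)+O_P(n^{-1/2})=J(1)^{-1}S_n(1)+O_P(n^{-1/2}).
$$
In particular $\wt\theta(n)$ is efficient at every $\theta$, and attains the bound of corollary 1.

\head{Proof} By proposition 1\,a) and tightness of $S_n(1)$, the vectors $J_n(1)^{-1}S_n(1)$ and $J(1)^{-1}S_n(1)$ differ by $O_P(n^{-1/2})$. Apply proposition 2 to the first $p+1$ coordinates and proposition 3 to the last. \halmos

\section{Application: a Hodgkin-Huxley neuron with noisy input}\label{secHH}

Let $V$ be the membrane potential and $G=(G^1,G^2,G^3)$ the gating variables, usually called $n,m,h$. The stochastic Hodgkin-Huxley model is
\begin{equation}\label{HH}
\begin{aligned}
dV_s&=dY_s-F(V_s,G_s)\,ds,\qquad Y_s=\vth s+X_s,\\
dG^j_s&=\big[\alpha_j(V_s)(1-G^j_s)-\beta_j(V_s)\,G^j_s\big]\,ds,\qquad j=1,2,3,
\end{aligned}
\end{equation}
with $X$ as in \eqref{model} and unknown parameter $\theta=(\vth,\tau)\in(0,\infty)^2$. For the explicit coefficients see Izhikevich \cite{Iz}. We use only that they are locally Lipschitz, that $\alpha_j,\beta_j\ge0$, and that $F$ grows at most linearly on $\R\times[0,1]^3$. As in \cite{Ho}, the starting point $(V_0,G_0,Y_0)\in\R\times[0,1]^3\times\R$ is fixed and known, and only $V$ is observed. The following reduction is due to Holbach \cite{Hol} and is used in \cite{Ho}.

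\head{Proposition 4} For every $t$, each of the paths $(V_s)_{s\le t}$ and $(Y_s)_{s\le t}$ is a measurable function of the other, and these functions do not depend on $\theta$.

\head{Proof} Given $V$, the equations for $G$ are linear and determine $G$. Then
\begin{equation}\label{recover}
Y_t=Y_0+V_t-V_0+\int_0^tF(V_s,G_s)\,ds .
\end{equation}
Given $Y$, the pair $(V-Y,G)$ solves an ordinary differential equation whose right hand side is continuous in time and locally Lipschitz in the state. Since $\alpha_j,\beta_j\ge0$, the vector $G$ stays in $[0,1]^3$, and the growth bound on $F$ excludes explosion. In both directions the solution depends continuously on the given path. \halmos

Observing $V$ is therefore the same as observing the submodel $\vth_0=0$, $\vth_1=\vth$ of \eqref{sde} with $p=1$. Let $\breve\psi_n$, $\breve S_n$, $\breve J_n$, $\breve S$, $\breve J$ be obtained from \eqref{scale}, \eqref{score} and \eqref{limit} by deleting the entries which belong to $\vth_0$. Thus
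$$
\breve\psi_n={\rm diag}\big(n^{-3/2},\,n^{-1/2}\big),\qquad \breve J(t)={\rm diag}\Big(\frac{\tau^2t^3}{3c},\,\frac t{2\tau}\Big).
$$
With $Y$ reconstructed by \eqref{recover}, put
$$
\breve\vth(n):=\frac3{n^3}\int_0^ns\,Y_s\,ds,\qquad \breve\theta(n):=\big(\breve\vth(n),\wt\tau(n)\big).
$$
Here $\wt\tau(n)$ is \eqref{tau} with $p=1$, so it is computed from a fit of both intercept and slope.

\head{Theorem 3} Suppose that $V$ in \eqref{HH} is observed. At every $\theta\in(0,\infty)^2$:

\noindent a) theorem 1 holds with $h\in\R^2$ and with $\breve\psi_n$, $\breve S_n$, $\breve J_n$, $\breve S$, $\breve J$;

\noindent b) $\breve\psi_n^{-1}(\breve\theta(n)-\theta)=\breve J(1)^{-1}\breve S_n(1)+O_P(n^{-1/2})=\breve J_n(1)^{-1}\breve S_n(1)+O_P(n^{-1/2})$.

\head{Proof} For a), apply theorem 1 at $(0,\vth,\tau)$ to local parameters whose first coordinate is $0$. For b), lemma 1\,a) gives
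$$
n^{3/2}(\breve\vth(n)-\vth)=3\sqrt n\int_0^1u\,\xi_u\,du=\frac{3\sqrt c}\tau\int_0^1u\,dB_u+O_P(n^{-1/2}),
$$
while the first coordinate of $\breve J(1)^{-1}\breve S_n(1)$ is $3\sqrt c\,\tau^{-2}\int_0^1(\tau u+\frac1n)\,dB_u$. The assertion for the second coordinate is contained in theorem 2, because $J(1)$ is block diagonal. Proposition 1\,a) allows us to replace $\breve J(1)$ by $\breve J_n(1)$. \halmos

The local asymptotic minimax theorem now gives:

\head{Corollary 2} For estimators based on $(V_s)_{s\le n}$, corollary 1 holds with local scale $\breve\psi_n$ and with
$$
\mathcal R^*=E\,\ell\Big(\frac{3\sqrt c}\tau\int_0^1u\,d\wt W^{(1)}_u\,,\;\sqrt{2\tau}\;\wt W^{(2)}_1\Big).
$$
The sequence $\breve\theta(n)$ attains this bound at every $\theta$.

\head{Remark 2} Theorem 3\,b) and corollary 2 in the arXiv version of \cite{Ho} are stated with
$$
\breve\tau(n):=\frac{\breve\vth(n)\int_0^ns\,dY_s-\int_0^nY_s\,dY_s}{\int_0^nY_s^2\,ds-\breve\vth(n)^2\,n^3/3}
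$$
in place of $\wt\tau(n)$. This estimator is not efficient. It equals $-\int z\,d\eta/(n\|z\|^2)$, where now $z_u=\xi_u-3u\int_0^1w\,\xi_w\,dw$ is the residual after projection onto the multiples of $u$. Identity \eqref{numerator} still holds, but the constant $r'=n\vth$ is no longer orthogonal to $z$. Therefore
$$
\|z\|^2\,\sqrt n\,(\breve\tau(n)-\tau)=-\sqrt c\int_0^1z\,dB-\vth\sqrt n\int_0^1\big(1-\tfrac32u\big)\,\xi_u\,du .
$$
By lemma 1 we have $\int_0^1w\,\xi_w\,dw=O_P(n^{-1/2})$ and $\|z\|^2\to c/(2\tau)$ in probability. Applying lemma 1\,a) to the last integral, we obtain
$$
\sqrt n\,(\breve\tau(n)-\tau)=-\frac{2\tau}{\sqrt c}\int_0^1\xi\,dB-\frac{2\vth}{\sqrt c}\int_0^1\big(1-\tfrac32u\big)\,dB_u+o_P(1).
$$
By theorem 1\,b) with $p=1$, the two terms are asymptotically independent and centred normal. Since $\int_0^1(1-\frac32u)^2du=\frac14$, the limit law is $\cN(0,\,2\tau+\vth^2/c)$, whereas the efficient limit law is $\cN(0,2\tau)$. Theorems 1 and 2 of \cite{Ho} are not affected by this, and theorem 3 above shows that fitting an intercept restores the conclusion.

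\begin{thebibliography}{99}

\bibitem{DFK} H. Dehling, B. Franke, T. Kott: Drift estimation for a periodic mean reversion process. Stat. Inference Stoch. Process. {\bf 13} (2010), 175--192.

\bibitem{Du} J. Durbin: Estimation of parameters in time-series regression models. J. Roy. Statist. Soc. Ser. B {\bf 22} (1960), 139--153.

\bibitem{EK} S. Ethier, T. Kurtz: Markov Processes: Characterization and Convergence. Wiley, 1986.

\bibitem{FW} R. Frisch, F. Waugh: Partial time regressions as compared with individual trends. Econometrica {\bf 1} (1933), 387--401.

\bibitem{Gr} U. Grenander: On the estimation of regression coefficients in the case of an autocorrelated disturbance. Ann. Math. Statist. {\bf 25} (1954), 252--272.

\bibitem{HTSC} M. Hallin, M. Taniguchi, A. Serroukh, K. Choy: Local asymptotic normality for regression models with long-memory disturbance. Ann. Statist. {\bf 27} (1999), 2054--2080.

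\bibitem{Ha} E. J. Hannan: Linear regression in continuous time. J. Austral. Math. Soc. Ser. A {\bf 19} (1975), 146--159.

\bibitem{Hol} S. Holbach: Local asymptotic normality for shape and periodicity of a signal in the drift of a degenerate diffusion with internal variables. arXiv:1903.03440 (2019).

\bibitem{Hobook} R. H\"opfner: Asymptotic Statistics with a View to Stochastic Processes. De Gruyter, 2014.

\bibitem{Ho} R. H\"opfner: Polynomials under Ornstein-Uhlenbeck noise and an application to inference in stochastic Hodgkin-Huxley systems. arXiv:2003.13531 (March 2020); Stat. Inference Stoch. Process. {\bf 24} (2021), 35--59.

\bibitem{HK} R. H\"opfner, Yu. Kutoyants: On LAN for parametrized continuous periodic signals in a time inhomogeneous diffusion. Statist. Decisions {\bf 27} (2009); arXiv:1003.3546.

\bibitem{Iz} E. Izhikevich: Dynamical Systems in Neuroscience. MIT Press, 2007.

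\bibitem{LY} L. Le Cam, G. Yang: Asymptotics in Statistics: Some Basic Concepts. Springer, 1990.

\bibitem{LS} R. Liptser, A. Shiryaev: Statistics of Random Processes I, 2nd ed. Springer, 2001.

\bibitem{Sw} A. R. Swensen: The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. J. Multivariate Anal. {\bf 16} (1985), 54--70.

\end{thebibliography}

\end{document}
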